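# Evolvability under Rugged Loss Functions

Claude

*Autonomous unpublished manuscript*

We determine which loss functions allow real functions to evolve from approximate fitness values. Consider any loss that is a Hölder continuous, polynomially bounded function of the error, with a fixed number of outputs. We show that fixed-degree polynomials are evolvable over all distributions if and only if Gaussian blurring does not flatten the loss into a plateau. Convexity and local optima play no role, and the evolution algorithm need not know the loss.

For scalar outputs we obtain a zero–one law: under a given loss, either linear functions cannot evolve, or every class that is evolvable under the quadratic loss can. This characterizes the classes that are evolvable in P. Valiant's dually-robust sense.

Additional Key Words and Phrases: Evolvability, rugged landscapes, statistical queries

## 1. INTRODUCTION

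Ever since Wright [1932] pictured fitness as a landscape, one objection to the power of natural selection has been hard to dismiss. A process that takes small uphill steps should stop on the first foothill it climbs, and nature has no reason to supply landscapes with a single peak. Models of rugged landscapes [Kauffman and Levin 1987] make the objection quantitative. Theorems about evolving real functions have avoided it, by assuming that the penalty for an error is convex. This article drops that assumption. Ruggedness turns out not to be the obstacle, and the true obstacle can be described exactly.

### 1.1. The Evolvability Model

In the model of L. Valiant [2009], a genome encodes a response to the environment, a mutation algorithm proposes offspring, and selection sees only an estimate of each offspring's average loss. P. Valiant [2014] extended the model to functions from $\mathbb R^n$ to $\mathbb R^m$. He showed that one mutation algorithm evolves fixed-degree polynomials for all distributions and all convex losses, and called this guarantee *dually robust*. It is the natural guarantee to ask for, since a species is told neither what situations it will meet nor how its mistakes will be punished. He also conjectured that a simple mutator succeeds for certain non-convex losses.

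Two questions lie behind that work. For which losses is evolution possible at all? And which classes of functions evolve in the dually-robust sense?

### 1.2. Results

We answer both questions for losses of the form $\psi(\text{response}-\text{target})$, where $\psi$ satisfies a mild continuity and growth condition that we call *tameness*. Every jointly convex loss has this form, as does every loss in the conjecture just mentioned.

Blur $\psi$ with Gaussian noise of width $R$ along a subspace. The result is a *plateau* if it is non-negligibly high and superpolynomially flat along that subspace. A loss without plateaus is *visible*. The visible losses include all tame convex and star-convex losses. They also include every tame loss that grows at some polynomial rate, or that equals its maximum outside a bounded set, however wildly it behaves elsewhere.

**The classification (Theorem 5.2).** For fixed $m$, polynomials are evolvable under a tame loss if and only if the loss is visible. The mutation algorithm needs only one integer $K$, which bounds how visible the loss is. If the loss is not visible, then even linear functions cannot evolve, over a fixed distribution and with a mutator designed for that loss. This happens for some translation-invariant metrics.

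**The quadratic loss is complete (Theorem 4.2).** For $m=1$, any class that evolves under the quadratic loss evolves under every visible loss, again without knowledge of the loss. Dual robustness is therefore equivalent to quadratic evolvability. For example, it holds for rational functions, such as the Hill and Michaelis–Menten responses of biochemistry. Theorem 4.5 extends the reduction to growing $m$, for symmetric losses that are comparable to a power of a norm.

**A blind mutator (Theorem 3.1).** For scalar polynomials, it suffices to nudge a random coefficient or copy a random gene. With a suitable noisy expression of duplicated genes, the landscape has no local optima above the desired accuracy, for every $K$-visible loss at once.

### 1.3. Related Issues

Feldman [2009b] studied general losses for Boolean targets, with the mutator built for the given loss. For real targets, Angelino and Kanade [2014] treat sparse linear functions under the quadratic loss, and Nock and Nielsen [2017] treat vector spaces under Bregman divergences. Lee and Valiant [2016] optimize star-convex functions. To our knowledge, no earlier evolvability result for real targets allows spurious local minima.

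The closest work in spirit is that of Joshi et al. [2024]. They characterize how the loss affects the complexity of learning juntas from gradient queries, for a known loss and a known product distribution.

We borrow several tools. The simulation in Section 2.3 adapts those of Feldman [2008, 2009b] and P. Valiant [2014]. Differentiating a Gaussian blur is standard in derivative-free optimization [Nesterov and Spokoiny 2017]. The lower bound uses the hidden-direction method of Diakonikolas et al. [2017], and the hardness of periodic functions of a hidden direction is known [Song et al. 2017; Shamir 2018]. That extra dimensions can bypass local optima is an idea of Conrad [1990].

Our results have limits. The polynomial bounds have exponents that depend on $K$, and also on $m$ in Theorem 4.4. Our hypotheses are randomized, and on rare occasions they give responses polynomially larger than the target. The positive results hold in P. Valiant's sampling model, but the impossibility result uses the variant of Feldman [2008], in which small estimation errors are adversarial. Under sampling, a mutator tuned to the sample size might also exploit higher moments of the loss, and we do not classify that effect. Finally, we do not analyze the particular mutator of P. Valiant's conjecture.

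## 2. DEFINITIONS AND COMMON FRAMEWORK

### 2.1. Motivation: Two Similar Losses

For $\omega\ge0$, consider
$$\psi_\omega(u)=1-\cos(\omega u)\frac{\sin u}{u}=1-\frac12\int_{\omega-1}^{\omega+1}\cos(\xi u)\,d\xi .$$
Each of these losses has a unique zero and infinitely many local minima, and tends to 1 at infinity.

A Gaussian blur of width $R$ multiplies the frequency $\xi$ by $e^{-R^2\xi^2/2}$. If $\omega\le1$, the blurred loss is $1-\Omega(1/R)$ at the origin and $1-O(1/R^2)$ at the point $R^2$, so the well can still be detected from afar. If $\omega>1$, the blurred loss is exponentially flat. Our classification shows that linear functions evolve under $\psi_\omega$ exactly when $\omega\le 1$.

### 2.2. Definitions

"Polynomial" means bounded by a polynomial in $n$, $m$ and $1/\epsilon$. We write $|\cdot|$ for the Euclidean norm. Targets are bounded by a known polynomial $B\ge1$ on the supports of the distributions considered. The class $\mathcal P_{d,r}$ consists of the polynomials of degree at most $d$ with coefficients in $[-r,r]$, where $d,r\ge1$ are constants. It is always taken over all distributions on the ball of radius $r$.

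*Definition 2.1.* A *loss* is a function $\psi:\mathbb R^m\to[0,\infty)$ with $\psi(0)=0$. A *hypothesis* is a randomized polynomial-time function $h:\mathbb R^n\to\mathbb R^m$ with polynomially bounded values. For a target $f$ and a distribution $D$, its *performance* is $\mathsf{Perf}(h)=\mathbf E\,\psi(h(x)-f(x))$, where $x\leftarrow D$.

*Definition 2.2.* A *genome* is a string of polynomial length that encodes a hypothesis. A *mutator* is a randomized polynomial-time map from genomes to genomes. In one *generation* with parameters $(p,t,\tau)$, the mutator is run $p$ times on the parent. The parent and each child then receive an arbitrary estimate within $\tau$ of their performance.

A child is *beneficial* if its estimate is at least $t$ below the parent's, and *neutral* if the two differ by less than $t$. The survivor is a uniformly random beneficial child if there is one, otherwise a uniformly random neutral child if there is one, and otherwise the parent.

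*Definition 2.3.* A class of targets is *evolvable* over a set of distributions under $\psi$ if there are a mutator and polynomials $p,1/t,1/\tau,G$ with the following property. For every target, distribution, initial genome and choice of estimates, the performance after $G$ generations is at most $\epsilon$ with probability at least $1-\epsilon$.

Since the initial genome is arbitrary, the guarantee also holds at every later time. Applying Hoeffding's inequality to the last $G$ generations shows that it implies evolvability from samples, as in P. Valiant [2014, Def. 2.6].

*Definition 2.4.* Let $K\ge2$ be an integer. A loss is *$K$-tame* if
$$|\psi(u)-\psi(u')|\le K(1+|u|+|u'|)^K\,|u-u'|^{1/K}\quad\text{for all }u,u'.$$
For a subspace $V\subseteq\mathbb R^m$ and $R>0$, the *blur* of $\psi$ is
$$F(a)=F_{V,R}(a)=\mathbf E\,\psi(a+Rz),$$
where $z$ is a standard Gaussian on $V$. The pair $(V,R)$ is a *$K$-plateau* if $R\ge K$ and
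$$F(a)\ge 1/R\quad\text{and}\quad|\nabla_VF(a)|\le R^{-K}\qquad\text{for all }a\in\mathbb R^m\text{ with }|a|\le R^K .$$
A loss is *$K$-visible* if it is $K$-tame and has no $K$-plateau. It is *tame*, or *visible*, if it is so for some $K$.

Both properties are preserved when $K$ increases. A tame loss that is not visible thus has a $K$-plateau for every $K$. By tameness, rounding numbers and truncating Gaussians can be made to change any performance by less than any given inverse polynomial, and we do so without further comment.

In orthonormal coordinates on $V$, integration by parts gives
$$\partial^\alpha F(a)=R^{-|\alpha|}\,\mathbf E[\psi(a+Rz)H_\alpha(z)].\tag{1}$$
Here $H_\alpha$ is the Hermite polynomial with multi-index $\alpha$. It satisfies $\mathbf EH_\alpha^2=\alpha!$, and $\mathbf EH_\alpha=0$ for $\alpha\neq0$.

**PROPOSITION 2.5.** *For fixed $m$, a tame loss is visible in each of the following cases.*

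*(a) It is nondecreasing along every ray from the origin. Here $K$ depends only on $m$ and the tameness constant.*

*(b) It satisfies $\psi(u)\ge c|u|^c-1/c$ for some $c>0$.*

*(c) It equals its maximum $M$ outside a bounded set.*

PROOF. Suppose that $(V,R)$ is a $K$-plateau with $K$ large. Implied constants do not depend on $K$. Since $F(0)\ge1/R$, we have $V\ne\{0\}$ and $\psi\not\equiv0$. Moreover,
$$|F(a)-F(0)|\le|a|R^{-K}\qquad\text{for }a\in V,\ |a|\le R^K.\tag{2}$$

In case (b), $F(0)\le R^{O(1)}$, while $F(a)\ge\frac12(c|a|^c-1/c)$. This contradicts (2) at $|a|=R^K$.

In case (c), $F(0)\le M-\Omega(R^{-m})$, because $\psi\le M/2$ near the origin. But $F(a)\ge M-e^{-\Omega(R)}$ at $|a|=R^2$, which again contradicts (2).

In case (a), we have $\mathbf E\psi(2Rz)=\mathbf EF(\sqrt3Rz)$, so (2) gives
$$\mathbf E[\psi(2Rz)-\psi(Rz)]\le O(R^{1-K})+R^{O(1)}e^{-\Omega(R)}.$$
Choose $s_0=R^{-O(1)}\le1$ so that $\psi\le1/(2R)$ on the ball of radius $s_0$. For $s\ge s_0$,
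$$\Pr[s/2<R|z|\le s]\ge\Omega\big((s_0/R)^m\big)\Pr[R|z|>s].$$
Integrate this against the increments of $\psi$ along each ray, and average over the rays. The result is
$$\mathbf E[\psi(2Rz)-\psi(Rz)]\ge\Omega\big((s_0/R)^m\big)\Big(F(0)-\frac1{2R}\Big)\ge R^{-O(1)},$$
a contradiction. □

### 2.3. Performance Queries

A *performance query* names two hypotheses $h,h'$ and returns $\mathsf{Perf}(h)-\mathsf{Perf}(h')$ to within an inverse polynomial tolerance.

**LEMMA 2.6.** *Let $b\ge1$ be a polynomial bound on the performance of the hypotheses involved. A class is evolvable if and only if some randomized polynomial-time algorithm, using performance queries, outputs with probability $1-\epsilon$ a hypothesis of performance at most $\epsilon$. The mutator depends only on the algorithm and on $b$.*

PROOF. Selection uses only differences of estimates. It can therefore be simulated by querying each genome against the zero hypothesis.

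Conversely, take the algorithm with accuracy $\epsilon/8$ and tolerance $\tau_0\le1$. Clock it, so that on any coins and answers it makes a fixed number of queries and outputs a hypothesis. Replace each query by *tests* $(h,h',\theta)$, in both orders, for all multiples $\theta$ of $\tau_0/4$ in $[\tau_0/4,b]$. Writing $\Delta=\mathsf{Perf}(h)-\mathsf{Perf}(h')$, a test must answer yes if $\Delta\le-\theta-\tau_0/4$ and no if $\Delta\ge-\theta+\tau_0/4$. These answers determine $\Delta$ to within $\tau_0$.

Set $\eta=\epsilon/(2b)$, $t=\eta\tau_0/4$ and $\tau=t\tau_0/(16b)$. A genome records the previous run of the algorithm, the coins and answers of the current run, and a clock. It encodes a mixture of hypotheses. A share $1-\eta$ of the mixture holds the previous output, and a share $\eta$ is used for tests. A *slide* moves probability between hypotheses, at most $t/(2b)$ per generation. All children in a slide are identical and neutral, so slides always advance.

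Evolution repeats a cycle of fixed polynomial length $T$:

1. Draw fresh coins. All children are neutral, so the survivor's coins are uniform.
2. For each test, slide the test share from the zero hypothesis to $h'$. In the next generation, each child is a yes-child with probability $\rho$ and otherwise a no-child, and it records that answer. A yes-child moves probability $t/\theta\le\eta$ from $h'$ to $h$, and a no-child moves nothing. Then slide the test share back to zero.
3. Slide the main share to the new output.

A yes-child changes the performance by $t\Delta/\theta$. It is thus beneficial when the answer must be yes, and not beneficial when the answer must be no. A no-child is always neutral. Hence a test errs or stalls with probability at most $\rho+(1-\rho)^p$. Take $\rho=\epsilon/(24T)$, and take $p$ so that $(1-\rho)^p\le\rho$.

Start from any genome and run $3T$ generations. With probability at least $1-\epsilon$, no test fails and the at most three fresh runs all succeed. The main share then holds only outputs of these runs, so the performance is at most $\epsilon/8+\eta b\le\epsilon$. □

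## 3. A DIRECT APPROACH

Call a mutator *blind* if it applies an edit chosen uniformly from a fixed list, without looking at the genome.

**THEOREM 3.1.** *Let $m=1$. For every $K,d,r$, a single blind mutator evolves $\mathcal P_{d,r}$ under all $K$-visible losses. From every genome of performance above $\epsilon/2$, some edit improves the performance by an inverse polynomial.*

The idea is that a visible loss, viewed through suitable noise, behaves like a linear function of the error. We prove this for every fixed $m$, since Section 4 needs that generality.

*Definition 3.2.* Fix a subspace $V$ and numbers $B,\delta$. An *escape* is a random offset $\xi\in\mathbb R^m$ with $\mathbf E\psi(\xi-u)\le\delta$ for all $u\in V$ with $|u|\le B$. A *probe* for a function $\chi$ consists of random offsets $\xi^+,\xi^-$ and a multiplier $\Lambda$ such that, for all such $u$,
$$\big|\Lambda\,\mathbf E[\psi(\xi^+-u)-\psi(\xi^--u)]-\chi(u)\big|\le\delta .$$

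Mixing the offsets of two probes gives a probe for any linear combination of their functions, with the corresponding sum of errors.

**LEMMA 3.3.** *Fix $m$ and $K$. Given $V\ne\{0\}$, $B\ge1$ and $\delta\in(0,1)$, one can compute a list of candidates such that, for every $K$-visible loss, some candidate is either*

*(a) an escape, or*

*(b) a unit vector $v\in V$, together with probes for the functions $1$ and $u\mapsto v\cdot u$.*

*The running time, offsets and multipliers are bounded by a polynomial in $B$ and $1/\delta$ that does not depend on $V$.*

PROOF. All constants depend only on $m$ and $K$. Let $R\ge B^8$ be large, let $F=F_{V,R}$, and let $u$ range over the vectors of $V$ with $|u|\le B$. Since $(V,R)$ is not a $K$-plateau, there is a point $a_0$ with $|a_0|\le R^K$ at which $F(a_0)<1/R$ or $|\nabla_VF(a_0)|>R^{-K}$.

*The low case.* Suppose $F(a_0)<1/R$. A change of variables gives
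$$F(a_0-u)=\mathbf E\big[\psi(a_0+Rz)\,e^{-z\cdot u/R-|u|^2/(2R^2)}\big].$$
The exponential is at most $e$ when $|z|\le R^{7/8}$, and larger $z$ contribute $e^{-\Omega(R)}$. So $F(a_0-u)\le3/R$, and $a_0+Rz$ is an escape once $R\ge 6/\delta$.

*The sloped case.* We first find curvature. Choose a unit vector $e\in V$ with $\partial_eF(a_0)<-R^{-K}$. Tameness gives $F(a_0)\le R^{c_1}$. Put $s=2R^{c_1+K}$. Since $F(a_0+se)\ge0$, Taylor's theorem gives a point $a$ on the segment from $a_0$ to $a_0+se$ with $\partial_e^2F(a)\ge2R^{c_1}/s^2$. Thus, for some constant $c_2$, we have $|a|\le R^{c_2}$, and some second partial derivative of $F$ at $a$ has magnitude at least $R^{-c_2}$. By (1) and Cauchy–Schwarz, there is a constant $c_3$ with
$$|\partial^\beta F(a-u)|\le\sqrt{\beta!}\;R^{c_3-|\beta|}\qquad\text{for all }\beta.\tag{3}$$

Next we find a derivative that is nearly constant. Fix an integer $\ell\ge2$ with $3\ell/8\ge c_2+c_3$. Among the multi-indices with $2\le|\alpha|\le\ell$, choose $\alpha$ to maximize $|\partial^\alpha F(a)|R^{|\alpha|/2}$. Write $k=|\alpha|$ and $\mu=|\partial^\alpha F(a)|$. By maximality,
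$$\mu\ge R^{-c_2-\ell/2},\qquad|\partial^\beta F(a)|\le\mu R^{-(|\beta|-k)/2}\quad\text{for }k<|\beta|\le\ell .$$
Let $|\beta|=k+1$. Expand $\partial^\beta F$ about $a$, using (3) for the remainder, which involves derivatives of order $\ell+1$. Since $B\le R^{1/8}$,
$$|\partial^\beta F(a-u)|\le O\Big(\sum_{i=0}^{\ell-k-1}\mu R^{-(i+1)/2}B^i\Big)+O\big(R^{c_3-1-7\ell/8}\big)=O(\mu R^{-1/2}).$$

Let $\alpha'$ be $\alpha$ with one derivative removed, and let $w=\nabla_V\partial^{\alpha'}F(a)$, so that $|w|\ge\mu$. Put $v=-w/|w|$. The last display, together with $B^2R^{-1/2}\le R^{-1/4}$, gives
$$\frac{\partial^\alpha F(a-u)}{\partial^\alpha F(a)}=1+O(R^{-1/4}),\qquad\frac{\partial^{\alpha'}F(a-u)}{|w|}=c_0+v\cdot u+O(R^{-1/4}),\tag{4}$$
where $c_0$ does not depend on $u$ and $|c_0|\le R^{O(1)}$.

Both left-hand sides can be probed. Since $\alpha\neq0$, the positive and negative parts of $H_\alpha$ have equal Gaussian mass. Let $z^+$ and $z^-$ have the Gaussian law reweighted by these two parts, and put $\xi^\pm=a+Rz^\pm$. By (1), $\partial^\alpha F(a-u)$ is a fixed multiple of $\mathbf E[\psi(\xi^+-u)-\psi(\xi^--u)]$. The same applies to $\alpha'$, which is also nonzero. The resulting multipliers are at most $R^{O(1)}$.

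*Removing the constant.* Run this argument at a scale $R_1$ at which the errors in (4) are below $\delta/4$. Run it again at a polynomially larger scale $R_2$, at which they remain below $\delta/4$ after multiplication by the bound on $|c_0|$ from the first run. If either run falls in the low case, we have an escape. Otherwise, subtract $c_0$ times the second run's probe for $1$ from the first run's probe for $c_0+v\cdot u$. This gives a probe for $v\cdot u$ with error at most $\delta/2$.

*Listing.* The construction depends on $\psi$ only through a constant number of multi-indices of bounded order and a constant number of reals of magnitude $R_2^{O(1)}$. By tameness, rounding the reals to a grid of inverse polynomial spacing adds at most $\delta/2$ to the errors. We list all the choices. □

PROOF OF THEOREM 3.1. Write polynomials as $w\cdot\phi(x)$, where $\phi$ is the vector of the $k$ monomials and $w\in[-r,r]^k$. Let $B$ bound every monomial and every such polynomial on the ball. Put $Q(w)=\mathbf E(w\cdot\phi-f)^2$. By tameness and Jensen's inequality, there is an inverse polynomial $\zeta$ such that $Q(w)\le\zeta$ implies $\mathsf{Perf}(w\cdot\phi)\le\epsilon/8$. Set $\sigma=\zeta/(4rkB^2)$ and $\delta=\min(\sigma^2/12,\epsilon/8)$. Apply Lemma 3.3 with $V=\mathbb R$, where we may take $v=1$.

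Each candidate of type (b) defines a noisy way to express a number $s\in[-B,B]$. To *use a probe with bias $g$* is to respond with $\xi^+$ with probability $(1+g)/2$, and with $\xi^-$ otherwise. Let $\Lambda_0$ and $\Lambda_1$ be the multipliers of the probes for $1$ and for $u$. With probability $1/2$, use the first probe with bias $\lambda\Lambda_0s^2$. Otherwise use the second with bias $-2\lambda\Lambda_1s$. Here $\lambda$ is an inverse polynomial small enough to keep all biases in $[-1,1]$. For a correct candidate, the expected loss against a target value $y$ is
$$c(y)+\tfrac\lambda4\big((s-y)^2\pm3B^2\delta\big),\tag{5}$$
where $c(y)$ does not depend on $s$.

A genome has a *main gene*, which is a coefficient vector or a listed offset. It also has a *duplicate* coefficient vector $w_i$ for each of the $J$ candidates of type (b). Let $b$ bound all losses that can arise, and put $\eta=\epsilon/(8b)$. With probability $1-\eta$ the creature responds with its main gene. Otherwise it picks a random $i$ and expresses $w_i\cdot\phi(x)$ through candidate $i$.

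An edit does one of two things. It adds $\pm\sigma$ to one coefficient of one duplicate, if the result stays in range. Or it overwrites the main gene with a duplicate or a listed offset.

Suppose the performance exceeds $\epsilon/2$. If the list contains an escape, then overwriting with it brings the performance down to at most $\epsilon/4$. Otherwise let $i$ be a correct candidate, and write $w=w_i$. If $Q(w)\le\zeta$, then overwriting with $w$ does the same.

If $Q(w)>\zeta$, let $w^*$ be the target's coefficient vector. By convexity, some coordinate $j$ satisfies $\partial_jQ(w)\,(w_j-w_j^*)\ge\zeta/k$. Hence $|\partial_jQ(w)|\ge\zeta/(2rk)$. Also $|w_j-w_j^*|\ge\sigma$, because $|\partial_jQ|\le4B^2$. Moving $w_j$ by $\sigma$ towards $w_j^*$ lowers $Q$ by at least
$$\sigma\zeta/(2rk)-\sigma^2B^2=\sigma^2B^2 .$$
By (5), it lowers the performance by at least $\eta\lambda\sigma^2B^2/(8J)$.

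In every case some edit gains an inverse polynomial $\gamma\le\epsilon/4$. Take $t=\gamma/2$, $\tau=t/8$ and $G=\lceil2b/t\rceil+1$. Take $p$ so large that, with probability $1-\epsilon$, every edit appears in every generation. Then the performance falls by at least $t/2$ whenever it exceeds $\epsilon/2$, and it never rises by more than $2t\le\epsilon/4$ in one generation. After $G$ generations it is at most $\epsilon$. □

## 4. EVOLVABILITY AS MOMENT ESTIMATION

We now use probes to measure the target itself.

*Definition 4.1.* A *moment query* names an efficiently computable, possibly randomized, function $g:\mathbb R^n\to[-1,1]$. It returns $\mathbf E[g(x)]$ and $\mathbf E[g(x)f(x)]$ to within an inverse polynomial tolerance. A class is *learnable from moments* if a randomized polynomial-time algorithm using such queries outputs, with probability $1-\epsilon$, a hypothesis with $\mathbf E|h-f|^2\le\epsilon$.

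Fix offsets $\xi^\pm$, a deterministic hypothesis $h$ and a function $g$. Let $h^\pm$ respond with $h(x)+\xi^\pm$ with probability $(1+g(x))/2$, and with $h(x)+\xi^\mp$ otherwise. With $u=f(x)-h(x)$, we have
$$\mathsf{Perf}(h^+)-\mathsf{Perf}(h^-)=\mathbf E\big[g(x)\big(\psi(\xi^+-u)-\psi(\xi^--u)\big)\big].\tag{6}$$
So a probe for $\chi$ lets one performance query estimate $\mathbf E[g\,\chi(u)]$.

**THEOREM 4.2.** *Let $m=1$. For any class of targets and any set of distributions, the following are equivalent.*

*(i) The class is evolvable under the quadratic loss.*

*(ii) The class is learnable from moments.*

*(iii) For every $K$, a single mutator evolves the class under all $K$-visible losses.*

*(iv) For every $K$, a single mutator evolves the class under all $K$-tame convex losses.*

PROOF. Under the quadratic loss, $\mathsf{Perf}(h)-\mathsf{Perf}(0)=\mathbf E|h|^2-2\mathbf E[h\cdot f]$. Moment queries therefore answer performance queries, and Lemma 2.6 shows that (i) implies (ii). Proposition 2.5(a) shows that (iii) implies (iv). Clearly (iv) implies (i).

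Assume (ii). Clip the learner's output to $[-B,B]$, which can only reduce its squared error. By tameness, we can set its accuracy so that the output has performance at most $\epsilon/2$, with probability $1-\epsilon$, under every $K$-tame loss. Let $\tau_0$ be the tolerance it then needs.

Apply Lemma 3.3 with $V=\mathbb R$ and $\delta=\min(\tau_0,\epsilon)/2$. Run a clocked copy of the learner for each candidate of type (b), answering its queries through (6) with $h=0$. Collect the outputs, along with the listed offsets. With probability $1-\epsilon$, one of these hypotheses has performance at most $\epsilon/2$. Query each against the zero hypothesis with tolerance $\epsilon/4$, and output the best. This algorithm does not depend on the loss, so Lemma 2.6 gives (iii). □

**COROLLARY 4.3.** *The following classes satisfy (iii).*

*(a) Every class of $\pm1$-valued functions that is efficiently learnable from statistical queries.*

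*(b) The ratios $f=p_1/p_2$ of members of $\mathcal P_{d,r}$, over all distributions on the radius $r$ ball whose support has $p_2\ge1/\mathrm{poly}(n)$.*

PROOF. A statistical query about a $\pm1$-valued $f$ has the form $\mathbf E[g_0]+\mathbf E[g_1f]$ [Bshouty and Feldman 2002]. This proves (a).

For (b) we use clipped boosting, as in Feldman [2009a]. Maintain a hypothesis $h$ with values in $[-B,B]$, and note that
$$\mathbf E[(f-h)(p_1-p_2h)]=\mathbf E[p_2(f-h)^2].$$
If the squared error exceeds $\epsilon$, then $f-h$ has inverse polynomial correlation with a monomial, or with a monomial times $h$. Moment queries find such a function. Adding a small multiple of it to $h$ and clipping lowers the squared error by an inverse polynomial. □

With several outputs, some directions of error may become visible only after others have been corrected. We therefore learn one direction at a time.

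**THEOREM 4.4.** *For all constants $m,K,d,r$, a single mutator evolves $\mathcal P_{d,r}$ under all $K$-visible losses on $\mathbb R^m$.*

PROOF. Write $f=W\phi(x)$, and let $B$ bound $|\phi|$, $\|W\|$ and $|f|$. Let $\Pi_V$ denote orthogonal projection onto $V$. Consider pairs $(V,h)$, where $h$ is a polynomial with values in $V^\perp$ and $|h|\le(m-\dim V)B^2$ on the ball. Call the pair *$\zeta$-good* if
$$\mathbf E\,|\Pi_{V^\perp}f-h|\le\zeta .$$
The pair $(\mathbb R^m,0)$ is $0$-good. By tameness, there is an inverse polynomial $\zeta_0$ such that every $\zeta_0$-good pair with $V=\{0\}$ has $\mathsf{Perf}(h)\le\epsilon/2$.

*Claim.* For each $j\ge1$ and inverse polynomial $\zeta_{j-1}$, there are an inverse polynomial $\zeta_j$ and a polynomial-time procedure with the following property. Given a $\zeta_j$-good pair with $\dim V=j$, the procedure outputs a list that contains either a hypothesis of performance at most $\epsilon/2$ or a $\zeta_{j-1}$-good pair of dimension $j-1$.

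To prove the claim, apply Lemma 3.3 to $V$, with an inverse polynomial $\delta\le\epsilon/4$ to be chosen. The residual $u=f-h$ differs from $\Pi_Vf$ by at most $\zeta_j$ in expectation, and $|\Pi_Vf|\le B$. By tameness and Jensen's inequality, replacing $u$ by $\Pi_Vf$ changes $\mathbf E\psi(\xi-u)$, and the right side of (6), by at most a polynomial times $\zeta_j^{1/K}$. Once $\delta$ is fixed, we choose $\zeta_j\le\zeta_{j-1}/2$ so that this change is at most $\delta$, even after multiplication by any listed multiplier.

For each listed offset $\xi$, output $h+\xi$. If $\xi$ is an escape, this hypothesis has performance at most $2\delta\le\epsilon/2$.

For a correct candidate of type (b), equation (6) estimates $\mathbf E[g]$ and $\mathbf E[g\,v\cdot f]$ to within $3\delta$. We can thus estimate $\mathbf E[\phi\phi^{\mathsf T}]$ and $\mathbf E[(v\cdot f)\phi]$. Replace the first estimate by the nearest positive semidefinite matrix, and solve the resulting convex least-squares problem over $|\theta|\le B$. The vector $W^{\mathsf T}v$ is feasible and has zero true error. Hence the solution satisfies
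$$\mathbf E(\theta\cdot\phi-v\cdot f)^2\le P\delta,$$
for a polynomial $P$ that does not depend on $\delta$. Choose $\delta$ so that $\sqrt{P\delta}\le\zeta_{j-1}/2$. Then the pair $(V\cap v^\perp,\ h+(\theta\cdot\phi)v)$ is $\zeta_{j-1}$-good. We output such a pair for every candidate, which proves the claim.

Start from $(\mathbb R^m,0)$, and apply the procedure recursively to every pair it outputs. The recursion has constant depth $m$, so it produces polynomially many hypotheses, one of which has performance at most $\epsilon/2$. Select the best by performance queries, and apply Lemma 2.6. □

This theorem cannot hold with a polynomial dependence on $m$. Under the loss $\min(1,|u|)$, a constant target in $\{\pm1\}^m$ is a needle in a haystack, since each response lies at distance less than 1 from at most one such target. Symmetry and growth remove this difficulty.

**THEOREM 4.5.** *Fix $c>0$, $K$ and a polynomial $\kappa=\kappa(m)\ge1$, and let $m$ grow. Every class that is evolvable under the quadratic loss is evolved by a single mutator under all even losses $\psi$ such that $\psi/\kappa$ is $K$-tame and*
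$$|u|^c/\kappa-\kappa\le\psi(u)\le\kappa(1+|u|^c).$$

This covers $\|u\|_q^c$ for all constants $q,c>0$. It also covers the product of such a loss with any even, polynomially Lipschitz factor that stays between $1/\mathrm{poly}(m)$ and $\mathrm{poly}(m)$.

PROOF. As in Theorem 4.2, it suffices to answer moment queries. Let $R\ge B$, and put $F=R^{1-c}F_{\mathbb R^m,R}$. Below, $P$ denotes polynomials in $m$ that do not depend on $R$.

We have $F(0)\le PR$. For a unit vector $v$ and $\lambda\ge1$, the inequality $|\lambda v+z|\ge\lambda$ holds with probability at least $1/2$. The lower bound on $\psi$ therefore gives a value $\lambda\le P$ with
$$F(\lambda Rv)\ge F(0)+R\qquad\text{for every unit vector }v.$$
By (1), we have $|\nabla F|\le P$ and $\|\nabla^2F\|\le P/R$ on the ball of radius $2\lambda R$. Consequently, among $P$ equally spaced points on the segment $[0,\lambda Rv]$, some point has $v\cdot\nabla F\ge1/(2\lambda)$.

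For $|a|\le\lambda R$, equations (1) and (6) let us estimate the left-hand sides of
$$\mathbf E[g\,\nabla F(a-f)]=\mathbf E[g]\,\nabla F(a)\pm PB/R,\tag{7}$$
$$\mathbf E\big[g\,(F(-a-f)-F(a-f))\big]=2\nabla F(a)\cdot\mathbf E[gf]\pm PB^2/R.\tag{8}$$
Equation (8) uses the fact that $F$ is even. Taking $g=1$ in (7) measures $\nabla F(a)$.

We collect measured gradients $b_i$ at points $a_i$, and write $M=\sum_ib_ib_i^{\mathsf T}$. Put $\sigma=1/(9\lambda^2)$. While $M$ has a unit eigenvector $v$ with eigenvalue below $\sigma$, search along $v$ and add a gradient with $v\cdot b_i\ge1/(3\lambda)$. Such a gradient exists when $R$ is large enough. Each step multiplies $\det(M+\sigma I)$ by at least $3/2$. After $T$ steps this gives $(3/2)^T\le(1+TP)^m$, so the process stops with $T\le P$ and $M\succeq\sigma I$.

Now (7) at $a_1$ determines $\mathbf E[g]$. Least squares applied to (8) at the points $a_i$ determines $\mathbf E[gf]$. Both errors are at most $PB^2/R$, which is below any required tolerance for a polynomially large $R$. □

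## 5. PLATEAUS

It remains to show that a plateau defeats every mutator. A linear target in a random direction looks like Gaussian noise to any fixed hypothesis, so selection sees only the blurred loss.

**THEOREM 5.1.** *Fix $m$. There are distributions $D_n$ on the unit ball such that, under any tame loss that is not visible, the linear functions with coefficients in $[-1,1]$ are not evolvable over $D_n$.*

PROOF. For $n=8N^4$, define $D_n$ as follows. Draw a standard Gaussian $X\in\mathbb R^N$. If $|X|\le2\sqrt N$, let $x$ consist of $8N^3$ copies of $X/(2\sqrt n)$. Otherwise let $x=0$. For other values of $n$, the choice of $D_n$ is immaterial.

Suppose the class is evolvable, and take the query algorithm of Lemma 2.6. Let $(V,R)$ be a $K$-plateau with $K$ large, and put $N=\lceil R\rceil$ and $\epsilon=1/(4N)$. The number of queries, the inverse tolerance and the size of the responses are all at most $R^C$, for a constant $C\ge2$ that does not depend on $K$. Implied constants below do not depend on $K$ either.

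Let $U:\mathbb R^N\to V$ be uniformly random subject to $UU^{\mathsf T}=I_V$. Let $f_U$ be the linear function that equals $\sqrt2R\,UX$ when $|X|\le2\sqrt N$, with its weight spread equally over the copies. Its coefficients have magnitude at most $R/N\le1$. For a hypothesis $h$, define the *null value*
$$P_0(h)=\mathbf E\,\psi(h(x)-\sqrt2R\,y)=\mathbf E\,F(h(x)-Ry),$$
where $y$ is an independent standard Gaussian on $V$. The height of the plateau gives $P_0(h)\ge1/(2R)$. We claim that, for large $K$ and every $h$,
$$\mathbf E_U\,|\mathsf{Perf}_{f_U}(h)-P_0(h)|\le R^{-2C-1}.\tag{9}$$

Replacing $f_U(x)$ by $\sqrt2R\,UX$ everywhere costs $R^{O(1)}e^{-\Omega(R)}$. Rounding the responses to a grid of $R^{O(1)}$ points costs at most $R^{-2C-1}/2$ in total, by tameness and because $m$ is fixed. Let $\pi_a(X)$ be the probability that the rounded response is $a$, and let
$$\chi_a(y)=\psi(a-\sqrt2Ry)-\mathbf E\,\psi(a-\sqrt2Ry).$$
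The remaining difference is $\sum_a\langle\pi_a,\chi_a\circ U\rangle$, with inner products taken in Gaussian $L^2$.

Fix $a$ and drop it from the notation. Let $s_U$ be the sign of $\langle\pi,\chi\circ U\rangle$, and let $U'$ be an independent copy of $U$. Since $\|\pi\|\le1$,
$$\mathbf E_U|\langle\pi,\chi\circ U\rangle|\le\big\|\mathbf E_U[s_U\,\chi\circ U]\big\|\le\big(\mathbf E_{U,U'}|\langle\chi\circ U,\chi\circ U'\rangle|\big)^{1/2}.\tag{10}$$

In an orthonormal basis of $V$, each entry of $U'U^{\mathsf T}$ is the inner product of two independent random unit vectors in $\mathbb R^N$. Hence $\|U'U^{\mathsf T}\|\le1/2$ except with probability $e^{-\Omega(R)}$. The exceptional event contributes $R^{O(1)}e^{-\Omega(R)}$ to the last expectation in (10).

Let $\chi^{(k)}$ be the degree $k$ Hermite component of $\chi$, viewed as a symmetric tensor. The degree $k$ part of $\langle\chi\circ U,\chi\circ U'\rangle$ pairs this tensor with its image under $(U'U^{\mathsf T})^{\otimes k}$. Outside the exceptional event, we therefore have
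$$|\langle\chi\circ U,\chi\circ U'\rangle|\le\sum_{k\ge1}2^{-k}\|\chi^{(k)}\|^2=\operatorname{Var}_yF(a-Ry)\le R^2\,\mathbf E|\nabla_VF(a-Ry)|^2 .$$
The equality holds because the Ornstein–Uhlenbeck operator with correlation $1/\sqrt2$ maps $\psi(a-\sqrt2Ry)$ to $F(a-Ry)$. The last step is the Gaussian Poincaré inequality.

For large $K$, the point $a-Ry$ lies on the plateau whenever $|y|\le R$. So the right side is at most $R^{2-2K}+R^{O(1)}e^{-\Omega(R)}$. Summing (10) over the grid gives $R^{O(1)}(R^{1-K}+e^{-\Omega(R)})$. Since $R\ge K$, this proves (9) for large $K$.

Now answer each query $(h,h')$ with $P_0(h)-P_0(h')$ whenever that answer is within the tolerance. Fix the algorithm's coins. Under these null answers it names at most $2R^C+1$ hypotheses, including its output, and they do not depend on $U$. By (9), Markov's inequality and a union bound, all of them have performance within $R^{-C}/2$ of their null values, except with probability $6/R$ over $U$. In that event every null answer is valid, and the output has performance at least
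$$1/(2R)-R^{-C}/2>\epsilon .$$
Averaging over the coins, some target makes the algorithm fail with probability at least $1-6/R$. This is a contradiction. □

As an example, take any nonzero tame loss of the form
$$\psi(u)=\int(1-\cos\xi u)\,d\nu(\xi),$$
where $\nu$ is a finite positive measure supported away from zero. Its blurs are exponentially flat, so it is not visible. This covers $1-\cos u$, the losses $\psi_\omega$ with $\omega>1$, and the translation-invariant metric $|\sin u|+|\sin\sqrt2u|$.

Combining Theorems 4.2, 4.4 and 5.1 gives the classification.

**THEOREM 5.2.** *Fix $m$, and let $\psi$ be a tame loss on $\mathbb R^m$. The following are equivalent.*

*(i) The loss $\psi$ is visible.*

*(ii) For all $d,r$, the class $\mathcal P_{d,r}$ is evolvable under $\psi$ over all distributions on the ball of radius $r$.*

*(iii) Linear functions with coefficients in $[-1,1]$ are evolvable under $\psi$ over the distributions $D_n$.*

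*When $m=1$, these are also equivalent to the following.*

*(iv) Every class that is evolvable under the quadratic loss is evolvable under $\psi$, over the same distributions.*

*In (ii) and (iv), the mutator depends on $\psi$ only through an integer $K$ for which $\psi$ is $K$-visible.*

## REFERENCES

E. Angelino and V. Kanade. 2014. Attribute-efficient evolvability of linear functions. In *Proceedings of ITCS'14*.

N. Bshouty and V. Feldman. 2002. On using extended statistical queries to avoid membership queries. *J. Mach. Learn. Res. 2*.

M. Conrad. 1990. The geometry of evolution. *BioSystems 24*.

I. Diakonikolas, D. Kane, and A. Stewart. 2017. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *Proceedings of FOCS'17*.

V. Feldman. 2008. Evolvability from learning algorithms. In *Proceedings of STOC'08*.

V. Feldman. 2009a. A complete characterization of statistical query learning with applications to evolvability. In *Proceedings of FOCS'09*.

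V. Feldman. 2009b. Robustness of evolvability. In *Proceedings of COLT'09*.

N. Joshi, T. Misiakiewicz, and N. Srebro. 2024. On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622.

S. Kauffman and S. Levin. 1987. Towards a general theory of adaptive walks on rugged landscapes. *J. Theor. Biol. 128*.

J. C. H. Lee and P. Valiant. 2016. Optimizing star-convex functions. In *Proceedings of FOCS'16*.

Y. Nesterov and V. Spokoiny. 2017. Random gradient-free minimization of convex functions. *Found. Comput. Math. 17*.

R. Nock and F. Nielsen. 2017. Evolving a vector space with any generating set. arXiv:1704.02708.

O. Shamir. 2018. Distribution-specific hardness of learning neural networks. *J. Mach. Learn. Res. 19*.

L. Song, S. Vempala, J. Wilmes, and B. Xie. 2017. On the complexity of learning neural networks. In *Proceedings of NIPS'17*.

L. Valiant. 2009. Evolvability. *J. ACM 56*, 1.

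P. Valiant. 2014. Evolvability of real functions. *ACM Trans. Comput. Theory 6*, 3, Article 12.

S. Wright. 1932. The roles of mutation, inbreeding, crossbreeding and selection in evolution. In *Proceedings of the Sixth International Congress of Genetics*.
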